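# A Short Proof for Dynamic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering asks for a partition of the vertices of a graph that minimizes the number of cut edges plus the number of non-adjacent pairs placed together. Cao et al. [ICALP'26] proved that a $1.485$-approximation can be maintained against an adaptive adversary in $O(\log 1/\delta)$ worst-case time per edge update, with failure probability $\delta$ at any given update.

We give a short proof of their theorem. We solve the cluster LP in expected linear time by letting sampled neighborhoods choose clusters independently, subject to vertex prices. A one-pass pivot procedure provides the only concentration bound that the dynamic algorithm needs. As in the original proof, the approximation guarantee for rounding the cluster LP is imported, and we use no other result about correlation clustering. With the rounding of García-Soriano and Schohn, the ratio becomes $1.3865+\varepsilon$.

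## 1 Introduction

Let $G=(V,E)$ be an unweighted graph on $n$ vertices. A *clustering* is a partition of $V$. It *violates* every edge between two clusters and every non-adjacent pair inside a cluster. Its *cost* is the number of violated pairs, and $\mathrm{opt}=\mathrm{opt}(G)$ is the minimum cost.

We want to keep a clustering of low cost while edges are inserted and deleted. The updates come from an *adaptive adversary*, who chooses each of them after seeing everything the algorithm has done so far.

### 1.1 Prior work

**Polynomial time approximation.** The problem is due to Bansal, Blum and Chawla [5], and the Pivot algorithm [1] approximates it within a factor $3$. Building on the preclustering of [12], Cao et al. [10] introduced the cluster LP and obtained the ratio $1.485+\varepsilon$. García-Soriano and Schohn [15] improved the rounding to $1.3865$. They also solved the LP approximately in polynomial time, by reducing dual separation to dense problems on small vertex sets. Azizeddin and Kipouridis [4] recently went slightly below $4/3$, using a more involved rounding that we do not consider here.

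**Near-linear time.** Comparing neighborhoods gives a fast constant-factor approximation [11, 3]. Local search achieves $1.847$ in sublinear time [13], and multiplicative weights solve the cluster LP in sublinear time [8]. On sparse graphs, these algorithms exceed linear time by logarithmic factors, which rules out a direct application to constant update time.

**Dynamic clustering.** Pivot can be maintained against an oblivious adversary [6, 14]. Braverman et al. [7] handled an adaptive adversary with a large constant ratio and $O(\log^2 n)$ amortized update time.

The closest work is that of Cao et al. [9], whose main theorem we reprove. They reduce the dynamic problem to improving a given clustering in time proportional to its cost. They then adapt both the local search of [13] and the LP solver of [8] to this time bound, relying on the internal lemmas of those papers.

### 1.2 Our results and techniques

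Throughout, $\rho=1.3865$ is the rounding guarantee of [15], stated below as Theorem 17.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$. For every $\delta\in(0,1)$, a clustering can be maintained under edge insertions and deletions in $O(1+\log(1/\delta))$ worst-case time per update, with the following guarantee. For every adaptive adversary and every fixed $i$, the clustering after update $i$ is $(\rho+\varepsilon)$-approximate with probability at least $1-\delta$.*

Taking $\varepsilon=0.09$ gives the main theorem of [9]. The better constant is due entirely to [15]. The simplification does not depend on it, since our proof works equally well with the older rounding used in [9].

As in [9], the graph starts without edges, and we allow $O(n)$ time for initialization. We use a word RAM that draws uniform integers and flips biased coins in constant time. A clustering is stored as a label for each vertex, together with a doubly linked list and a size for each cluster.

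**Graph representation.** Following [9], we store $G$ as a *cluster representation* $(\mathcal C,D)$, where $D$ is the set of pairs violated by the clustering $\mathcal C$. Theorem 1 reduces to the following static statement.

**Theorem 2.** *There is an absolute constant $c\ge1$ such that the following holds for every fixed $\gamma\in(0,1)$. Given $(\mathcal C,D)$ and positive integers $r$ and $s\ge|D|$, we can turn $(\mathcal C,D)$ in $O(rs)$ worst-case time into a representation $(\mathcal C',D')$ of the same graph, with $|D'|\le|D|$ and*

* *(a) $|D'|\le c\cdot\mathrm{opt}+s/4$, except with probability at most $(c/s)^r$;*
* *(b) $|D'|\le \rho\cdot\mathrm{opt}+\gamma s$, except with probability at most $2^{-r}$.*

Combining a crude but reliable guarantee with a sharp one is an idea of [9]. Our simplification lies in how the two are obtained.

**The crude guarantee.** In [9], this role is played by iterated-flipping local search with an exponential concentration analysis. We observe that an additive error of $s/4$ is harmless, because successive rebuilds shrink it geometrically. It then suffices to let each vertex test whether it would be a good pivot, and to apply Chebyshev's inequality.

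**The sharp guarantee.** We sample, once, a family of vertex sets called *windows*, whose squared sizes sum to $O(s)$ in expectation. Almost every cluster of a near-optimal solution lies in a window of its own. In each of a constant number of rounds, every window chooses one cluster, and vertices chosen more than once become more expensive. The average of the rounds is a good LP solution.

This argument uses only expectations. It needs no admissibility oracle, covering reformulation, guess of the optimum, or search for disjoint families of clusters.

**Borrowed ideas.** The rebuilding scheme and the counting of risky rebuilds follow [9]. Our atoms come from the cleaning procedure of [10, 9]. The windows are a form of the admissible neighborhoods of [12, 10, 9] and are related to the localization in [15]. Sampling pivots inversely to their degrees appears in [13, 8]. Within a window we use exhaustive sampling [2, 16], as do [13, 8]. The prices follow online gradient descent [17]. We prove everything we need from these sources.

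## 2 Dynamic Framework

We first derive Theorem 1 from Theorem 2. We also use Corollary 9 below, which finds an optimal clustering in constant time when $|D|=O(1)$.

Set $\gamma=\mu=1/\lceil 80c/\varepsilon\rceil$, and let $G_t$ be the graph after update $t$. The algorithm works in epochs. Epoch $j$ begins just after update $t_j$ and consists of $\ell_j=t_{j+1}-t_j$ updates.

When epoch $j$ begins, we display a clustering $\mathcal C_j$ and hold a list $L_j$ of $s_j$ pairs. The pairs that occur an odd number of times in $L_j$ are exactly those violated by $\mathcal C_j$ in $G_{t_j}$. Initially $t_0=0$, all clusters are singletons, and the list is empty.

**Algorithm 1: Epoch $j$.**

1. If $s_j<1/\mu$, the epoch is *short* and $\ell_j=1$. Append the updated pair to the list and cancel repeated pairs. Compute an optimal clustering $\mathcal C_{j+1}$, and let $L_{j+1}$ list its violated pairs.
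2. Otherwise the epoch is *long* and $\ell_j=\lfloor\mu s_j\rfloor$. In the background, cancel repeated pairs in $L_j$ and apply Theorem 2 to $G_{t_j}$ with $s=s_j$, obtaining $(\mathcal C_{j+1},D')$. Let $L_{j+1}$ consist of $D'$ and the $\ell_j$ pairs updated during the epoch.
3. Display $\mathcal C_{j+1}$ as part of the last update of the epoch.

For a long epoch $j$, these rules give
$$\mu s_j/2\le \ell_j\le s_{j+1}\le(1+\mu)s_j,\qquad \ell_{j+1}\le2\mu s_j. \tag{1}$$
Write $o_j=\mathrm{opt}(G_{t_j})$, so that $o_j\le s_j$. An update changes the cost of each clustering, and hence the optimum, by at most one.

### 2.1 Bounding the error probability

Fix $i\ge1$. Call epoch $j$ *tight* if $s_j\le4c\,o_j$. Call it *risky* if it is long and $t_j<i\le t_j+10\mu s_j$. Both properties are determined when the epoch begins.

If epoch $j$ is tight and risky, then $|o_j-\mathrm{opt}(G_i)|\le40c\mu\,o_j\le o_j/2$. Therefore
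$$\tfrac23\,\mathrm{opt}(G_i)\le s_j\le 8c\,\mathrm{opt}(G_i). \tag{2}$$

**Lemma 3.** *For every $a>0$, at most $40$ risky epochs have $a\le s_j<2a$.*

*Proof.* They begin in the interval $[i-20\mu a,i)$, and each lasts at least $\mu a/2$ updates. ∎

**Lemma 4.** *With probability $1-O(2^{-r})$, every risky epoch achieves the cost bound in Theorem 2(a), and every tight risky epoch achieves the one in (b).*

*Proof.* The input of a long epoch is fixed before its random choices are made. Thus the probabilities in Theorem 2 hold conditionally on the history at its beginning, whatever the adversary does later.

By Lemma 3, the expected number of risky epochs that fail (a) is at most
$$\sum_{k\ge0}40\,(c\mu2^{-k})^r\le80\cdot2^{-r}.$$
By (2) and Lemma 3, every execution has $O(1)$ tight risky epochs. The expected number of these that fail (b) is therefore $O(2^{-r})$. ∎

**Lemma 5.** *On the event of Lemma 4, the clustering after update $i$ is $(\rho+\varepsilon)$-approximate.*

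*Proof.* Let $t_{j+1}\le i<t_{j+2}$, so the displayed clustering comes from epoch $j$. If this epoch is short, then $s_{j+1}\le s_j+1\le1/\mu$ and $\ell_{j+1}=1$. Hence $i=t_{j+1}$ and the clustering is optimal. Otherwise (1) gives $i-t_j\le3\mu s_j$, so epoch $j$ is risky.

We claim that it is also tight. Suppose not, and let $h<j$ be the last earlier epoch that is short, is tight, or fails (a). It exists because epoch $0$ is short. Epochs $h+1,\dots,j$ are long and not tight, and for $h<k<j$ we have
$$s_{k+1}\le c\,o_k+(\tfrac14+\mu)s_k\le\tfrac23s_k.$$
Epoch $h$ is long, since an epoch following a short one is tight. By (1),
$$i-t_h\le\mu s_h+\mu\sum_{k=h+1}^{j}s_k+2\mu s_j\le\mu s_h+5\mu s_{h+1}\le10\mu s_h.$$
Thus epoch $h$ is risky and satisfies (a). By its choice, it must be tight. But then
$$s_{h+1}\le(2+4\mu)c\,o_h\le3c\,o_h \quad\text{and}\quad o_{h+1}\ge(1-4c\mu)o_h\ge\tfrac34o_h.$$
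So epoch $h+1$ is tight, a contradiction.

Epoch $j$ therefore satisfies (b). Using (2), the cost after update $i$ is at most
$$\rho\,o_j+4\mu s_j\le\rho\,\mathrm{opt}(G_i)+10\mu s_j\le(\rho+\varepsilon)\,\mathrm{opt}(G_i).\qquad∎$$

### 2.2 Deamortization

Repeated pairs can be canceled in linear time by bucketing them by their smaller endpoint and toggling bits indexed by the other endpoint. Here and below, scratch arrays of size $O(n)$ are allocated once and cleared by undoing the writes made to them.

We keep two copies of the clustering. One is displayed, while the epoch works on the other and logs its writes. At the end of the epoch, the copies exchange roles. The next epoch first replays the log on the copy that is now hidden.

If epoch $j-1$ was long, then $s_{j-1}=O(s_j)$ by (1). If it was short, its log has constant size. Hence epoch $j$ needs $O(r(s_j+1))=O(r\ell_j)$ steps, which we divide evenly among its updates. Taking $r=\lceil\log_2(1/\delta)\rceil+O(1)$ in Lemmas 4 and 5 proves Theorem 1.

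## 3 Preclustering

The rest of the paper proves Theorem 2. Fix $(\mathcal C,D)$ and $s\ge|D|$, and let $C(v)$ be the cluster of $v$ in $\mathcal C$. Let $N(v)$ be the neighborhood of $v$, *including $v$*. Put $d(v)=|N(v)|$ and $d_D(v)=|N(v)\triangle C(v)|$. Numerical functions on vertices are extended to sets by summation.

For $u\ne v$, let $\sigma(u,v)$ be $1$ if $uv\in E$ and $-1$ otherwise, and let $\sigma(v,v)=0$. The *gain* of a set $S$ is $g(S)=\sum_{\{u,v\}\subseteq S}\sigma(u,v)$. Every clustering $\mathcal P$ satisfies
$$\mathrm{cost}(\mathcal P)=|E|-\sum_{S\in\mathcal P}g(S). \tag{3}$$

### 3.1 Finding atoms

Mark $v$ if $d_D(v)>|C(v)|/40$. If a cluster $C$ has at most $|C|/40$ marked vertices, its unmarked vertices form an *atom*. Let $U$ be the set of vertices in no atom. Clusters untouched by $D$ are atoms, and we never inspect them.

**Lemma 6.** *Every vertex $v$ of an atom $K$ has $|N(v)\triangle K|\le|K|/19$. Moreover $d(U)\le4000s$, and in $O(s)$ time we can list $U$ and the neighborhoods of its vertices.*

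*Proof.* If $K$ comes from $C$, then $|N(v)\triangle K|\le|C|/20$ and $|K|\ge39|C|/40$. This gives the first claim.

A cluster $C$ with $k$ marked vertices has at most $40k$ vertices in $U$, and $k|C|\le40d_D(C)$. Since $d_D(V)=2|D|$, we get
$$d(U)\le\sum_{v\in U}\bigl(|C(v)|+d_D(v)\bigr)\le3202|D|.$$
A scan of $D$ finds the marked vertices, and $N(v)$ can be listed in $O(|C(v)|+d_D(v))$ time. ∎

Within the same time we obtain $|K|$ and $|N(v)\cap K|$ for every $v\in U$ and every atom $K$ meeting $N(v)$.

**Lemma 7.** *In an optimal clustering, each atom $K$ lies in a single cluster $S$. We have $S\setminus K\subseteq U$ and $|S\setminus K|\le2|K|/19$, and each vertex of $S\setminus K$ has at least $|K|/3$ neighbors in $K$.*

*Proof.* Choose a cluster $S$ that maximizes $|S\cap K|$. At least half of the pairs between $S\cap K$ and $S\setminus K$ are edges, since otherwise splitting $S$ would lower the cost. A vertex of $K$ has at most $|K|/19$ neighbors outside $K$, so $|S\setminus K|\le2|K|/19$.

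Suppose $K\not\subseteq S$, and move all of $K\setminus S$ into $S$. Before the move, each moved vertex is separated from at least half of $K$, so it lies in at least $(\frac12-\frac1{19})|K|$ violated pairs. Afterwards it lies in at most $\frac3{19}|K|$. Each pair is counted at most twice, and $\frac12(\frac12-\frac1{19})>\frac3{19}$. The cost therefore drops, a contradiction.

Two atoms cannot share a cluster, since by the size bound each would be smaller than the other. Finally, optimality gives $\sigma(v,S)\ge0$ for $v\in S\setminus K$. Hence $2|N(v)\cap K|-|K|\ge-2|K|/19$, which implies the last claim. ∎

### 3.2 Updating the representation

A *proposal* is a clustering $\mathcal C'$ described by new labels for $O(s)$ vertices.

**Lemma 8.** *Given a proposal $\mathcal C'$, we can obtain the representation of the cheaper of $\mathcal C$ and $\mathcal C'$ in $O(s)$ time.*

*Proof.* Call the nonempty sets $C\cap C'$, for $C\in\mathcal C$ and $C'\in\mathcal C'$, *cells*. Unlink the moved vertices and group them by their old and new labels. These groups, together with what remains of the affected lists, are the cells of the affected clusters.

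Let $D'$ be the set of pairs violated by $\mathcal C'$. Then $D\triangle D'$ consists of the pairs lying in different cells of one old or one new cluster. We enumerate them in constant time each. If there are more than $2|D|$, then $|D'|>|D|$ and we stop. Otherwise we compute $D'$ by canceling against $D$. We undo the moves unless $|D'|\le|D|$. ∎

**Corollary 9.** *If $s=O(1)$, an optimal representation can be computed in $O(1)$ time.*

*Proof.* Try all ways of assigning the vertices of $U$ to new clusters or to atoms adjacent to $U$, and apply Lemma 8 to each. There are $O(1)$ such proposals by Lemma 6, and one is optimal by Lemma 7. ∎

## 4 Dynamic Pivot

This section provides the crude guarantee.

**Theorem 10.** *For an absolute constant $c$, we can compute in $O(s)$ time a proposal that has cost at most $c\cdot\mathrm{opt}+s/4$ with probability at least $1-c/s$.*

### 4.1 Extending the atoms

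*Attach* $v\in U$ to an atom $K$ if $|N(v)\triangle K|\le d(v)/3$. Such an atom contains at least two thirds of $N(v)$, so it is unique. Let $K^+$ consist of $K$ and its attached vertices. Each $K^+$ will be a cluster of the proposal.

**Lemma 11.** *At most $61\,\mathrm{opt}$ pairs with an endpoint in some $K^+$ are violated.*

*Proof.* A vertex $v$ attached to $K$ has $|K|\le4d(v)/3$, so it is adjacent to at least half of $K$. At most $|K|^2/19$ edges leave $K$. Hence $|K^+|\le21|K|/19\le2d(v)$.

Fix an optimal clustering, let $S(v)$ be the cluster of $v$, and put $e(v)=|N(v)\triangle S(v)|$. Thus $e(V)=2\,\mathrm{opt}$. We claim that a vertex $v\in U$ with $e(v)\le d(v)/10$ is attached to $K$ if and only if $K\subseteq S(v)$. If $K\subseteq S(v)$, Lemma 7 gives
$$|N(v)\triangle K|\le e(v)+\tfrac2{19}|S(v)|\le\bigl(\tfrac1{10}+\tfrac2{19}\cdot\tfrac{11}{10}\bigr)d(v)<d(v)/3.$$
Conversely, if $v$ is attached to $K$, then $K$ and $S(v)$ each contain more than half of $N(v)$. They therefore meet, and $K\subseteq S(v)$ by Lemma 7.

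We can thus make every $K^+$ a cluster by moving only vertices with $d(v)<10e(v)$, each to its $K^+$ or to a singleton. Afterwards, a moved vertex lies in at most $3d(v)$ violated pairs. The resulting clustering costs at most $\mathrm{opt}+30e(V)=61\,\mathrm{opt}$. ∎

### 4.2 Testing the pivots

It remains to cluster the graph $H$ induced by the unattached vertices of $U$. For the rest of this section, $N$ and $d$ refer to $H$. We have $\mathrm{opt}(H)\le\mathrm{opt}$ and $M:=d(V(H))\le4000s$.

For a vertex $p$, define a candidate cluster and its *defect* by
$$A_p=\{v\in N(p):d(v)\le2d(p)\},\qquad b(p)=\sum_{v\in A_p}|N(v)\triangle A_p|.$$
Each term of the sum is at most $3d(p)$, so $b(p)\le3d(p)^2$.

**Lemma 12.** $\sum_p b(p)/d(p)\le24\,\mathrm{opt}(H)$.

*Proof.* Define $S(\cdot)$ and $e(\cdot)$ as above for an optimal clustering of $H$, and let $S=S(p)$. Since $\sigma(p,S)\ge0$, we have $|S|\le2d(p)$.

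If $e(p)>d(p)/2$, then $b(p)\le6d(p)e(p)$. Otherwise $|S|\le3d(p)/2$, so every $v\in S$ with $d(v)>2d(p)$ has $e(v)\ge d(p)/2$. This gives
$$|S\triangle A_p|\le e(p)+2e(S)/d(p).$$
At most $e(p)$ terms of $b(p)$ have $v\notin S$, and each other term is at most $e(v)+|S\triangle A_p|$. Hence $b(p)\le4d(p)e(p)+3e(S)$.

In both cases $b(p)/d(p)\le6e(p)+6e(S)/|S|$. Summing over $p$ proves the lemma. ∎

Let $\theta=1/160000$, so that $\theta M\le s/40$, and let $\eta=\theta^3/6$. To estimate $b(p)$, use the identity
$$|N(v)\triangle A_p|=|A_p|-d(v)+2|N(v)\setminus A_p|.$$
For each $v\in A_p$, draw $q$ uniform samples from $N(v)$, and replace $|N(v)\setminus A_p|$ by $d(v)$ times the fraction of samples outside $A_p$. This gives an unbiased estimate $\hat b(p)$ in $O(q\,d(p))$ time.

Call $p$ *inaccurate* if $|\hat b(p)-b(p)|>\eta d(p)^2$. The estimate has at most $q\,d(p)$ independent random terms, each in $[0,4d(p)/q]$. For a sufficiently large constant $q$, Hoeffding's inequality gives
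$$\Pr[p\text{ is inaccurate}]\le2\exp(-\eta^2q\,d(p)/8)\le\theta/d(p)^4. \tag{4}$$

**Algorithm 2: Tested pivot.**

1. Compute all estimates independently. *Accept* $p$ if $\hat b(p)\le2\eta d(p)^2$.
2. Go through the accepted vertices $p$ in any order. If at least $\theta d(p)$ vertices of $A_p$ are unclustered, make them a cluster $Q_p$.
3. Make the leftover vertices singletons.

*Proof of Theorem 10.* The attachments and Algorithm 2 take $O(s)$ time and relabel only $U$. We charge each violated pair of $H$ to a vertex.

First consider a violated pair with an endpoint clustered in step 2. Let $Q_p$ be the first cluster to contain an endpoint $v$. The other endpoint then lies in $N(v)\triangle A_p$. Charge the pair to $p$, which receives at most $b(p)$ such charges. If $p$ is accurate, then $b(p)\le\theta^3d(p)^2/2$ and
$$d(Q_p)\ge|Q_p||A_p|-b(p)\ge\theta^2d(p)^2/2.$$
Hence $b(p)\le\theta\,d(Q_p)$. The sets $Q_p$ are disjoint, so these charges to accurate vertices total at most $\theta M$.

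Every other violated pair is an edge between leftover vertices. Charge it to an endpoint $p$ of largest degree, so that the other endpoint lies in $A_p$. If $p$ was accepted, it opened no cluster and receives fewer than $\theta d(p)$ charges. If $p$ was rejected and is accurate, then $b(p)>\eta d(p)^2$, and it receives at most $d(p)\le b(p)/(\eta d(p))$ charges.

An inaccurate vertex $p$ receives at most $3d(p)^2$ charges in all. Let $Z$ be the sum of $d(p)^2$ over inaccurate $p$. By Lemmas 11 and 12, the proposal costs at most
$$(61+24/\eta)\,\mathrm{opt}+2\theta M+3Z.$$
By (4) and independence, both the mean and the variance of $Z$ are at most $\theta M\le s/40$. Chebyshev's inequality gives $\Pr[Z>s/20]\le40/s$. The theorem follows with $c=61+24/\eta$. ∎

## 5 Dynamic Cluster LP

We return to the graph $G$. A solution of the cluster LP [10] assigns weights $z_S\ge0$ to nonempty vertex sets so that $\sum_{S\ni v}z_S=1$ for every $v$. Writing $y_{uv}=\sum_{S\supseteq\{u,v\}}z_S$, its value is
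$$\mathrm{obj}(z)=\sum_{uv\in E}(1-y_{uv})+\sum_{uv\notin E}y_{uv}=|E|-\sum_Sz_S\,g(S).$$
A *$T$-cover* is a multiset of nonempty sets that contains every vertex exactly $T$ times. Giving each member weight $1/T$ makes it an LP solution.

### 5.1 Solving the cluster LP

**Theorem 13.** *For every fixed $\alpha\in(0,1)$ there is a constant $T$ such that, in expected $O(s)$ time, we can compute a $T$-cover $z$ with $\mathbb E[\mathrm{obj}(z)]\le\mathrm{opt}+4\alpha\,d(U)$. It consists of an explicit $T$-cover of a set $V'$ of $O(s)$ vertices, formed by $U$ and some atoms, and $T$ implicit copies of every other atom.*

**Windows.** A *window* is a pair $(K,W)$, where $W\subseteq U$ and $K$ is an atom or is empty. It offers the clusters $K\cup X$ with $X\subseteq W$. Its *size* is $|W|^2+d(W)$. We create two kinds of windows, omitting those with $W=\emptyset$.

* Each atom $K$ gets the window $(K,W_K)$, where
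$$W_K=\{v\in U:\ |N(v)\cap K|\ge|K|/3,\ \ d(v)\le2|K|/\alpha\}.$$
* Each $p\in U$ is sampled independently with probability $\min\{1,1/(\alpha^2d(p))\}$. Call $v\in U$ *light for $p$* if $d(v)\le2d(p)/\alpha$. A sampled $p$ gets the window $(\emptyset,W_p)$, where $W_p$ consists of the light vertices $v$ for which $N(p)\cap N(v)$ contains at least $\alpha d(p)/2$ light vertices.

Let $\Lambda$ be the total size of the windows. Let $V'$ consist of $U$ and the atoms that have a window.

**Lemma 14.** *We have $|V'|=O(s)$ and $\mathbb E[\Lambda]\le\kappa\,d(U)$ for a constant $\kappa=\kappa(\alpha)\ge1$. The windows can be built in expected $O(s)$ time.*

*Proof.* Let $m_K\le|K|^2/19$ be the number of edges between an atom $K$ and $U$. Then $|W_K||K|\le3m_K$, and so $|W_K|\le|K|$. If $W_K\ne\emptyset$, it follows that $|K|$, $|W_K|^2$ and $d(W_K)$ are all $O(m_K)$. Also $\sum_Km_K\le d(U)$. These windows are found by scanning the neighborhoods of $U$.

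To find $W_p$, scan $N(u)$ for every light $u\in N(p)$ and count the occurrences of each vertex. There are at most $2d(p)^2/\alpha$ occurrences, so $|W_p|\le4d(p)/\alpha^2$. Both the time and the size of the window are $O(d(p)^2)$. Multiplying by the sampling probability gives $O(d(p))$. ∎

Number the windows as $(K_j,W_j)$. For $X\subseteq W_j$, put
$$f_j(X)=g(K_j\cup X)-g(K_j)=g(X)+\sum_{v\in X}\sigma(v,K_j).$$
Let $B=|E|-\sum_Kg(K)$ be the cost of the clustering into atoms and singletons.

**Lemma 15.** *There are disjoint sets $X_j^*\subseteq W_j$, depending on the sampled windows, such that $F^*=\sum_jf_j(X_j^*)$ satisfies $\mathbb E[B-F^*]\le\mathrm{opt}+2\alpha\,d(U)$.*

*Proof.* Start with a fixed optimal clustering. While some $v\in U$ lies in a non-singleton cluster $S$ with $\sigma(v,S)\le\alpha d(v)$, make $v$ a singleton. This adds at most $\alpha\,d(U)$ to the cost. Since $\sigma(v,S)=2|N(v)\cap S|-|S|-1$, every $v\in U$ that remains in a non-singleton cluster $S$ satisfies
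$$|N(v)\cap S|>\frac{|S|+\alpha d(v)}2,\qquad\text{and hence}\qquad\alpha d(v)<|S|<2d(v). \tag{5}$$

If $S$ contains an atom $K$, then Lemma 7 and (5) give $S\setminus K\subseteq W_K$. Assign $S\setminus K$, if nonempty, to that window.

Now let $S\subseteq U$ be a non-singleton cluster, and let $p\in S$. By (5), all of $S$ is light for $p$, and $|N(p)\cap N(v)\cap S|>\alpha d(p)/2$ for every $v\in S$. Thus $S\subseteq W_p$. If some vertex of $S$ was sampled, assign $S$ to the window of one such vertex. Otherwise break $S$ into singletons, which adds $g(S)\le d(S)$ to the cost. Each vertex of $S$ is sampled with probability at least $\min\{1,1/(\alpha|S|)\}$, so this happens with probability at most $\exp(-1/\alpha)\le\alpha$.

No window receives two sets. Give the empty set to the unused windows. By (3), the final clustering costs exactly $B-F^*$. ∎

**Optimizing within a window.** The next lemma uses the block sampling argument of Goldreich, Goldwasser and Ron [16].

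**Lemma 16.** *Fix $\xi>0$. Given $W\subseteq U$ and numbers $(a_v)_{v\in W}$, let $f(X)=g(X)+\sum_{v\in X}a_v$. In $O(|W|^2+d(W))$ time we can find $X\subseteq W$ with*
$$\mathbb E[f(X)]\ge\max_{Y\subseteq W}f(Y)-\xi|W|^2.$$

*Proof.* Build the adjacency matrix of $W$, and put $w=|W|$ and $k=\lceil2/\xi\rceil$. Split $W$ into blocks $P_1,\dots,P_k$ of size at most $\lceil w/k\rceil$. For each block, draw $k^2$ independent uniform samples from all of $W$.

Try all $2^{k^3}$ ways of labeling the samples *in* or *out*. For $v\in P_l$, let $\hat\sigma_v$ be $w/k^2$ times the sum of $\sigma(v,u)$ over the samples $u$ of block $l$ that are labeled *in*. The labeling yields the candidate $\{v:a_v+\hat\sigma_v>0\}$. Evaluate every candidate exactly and return the best.

For the analysis, let $Y_0$ maximize $f$. Obtain $Y_l$ from $Y_{l-1}$ by labeling the samples of block $l$ according to membership in $Y_{l-1}$, and deciding the vertices of $P_l$ anew by the rule above. Then $Y_k$ is one of the candidates. If $\chi_v\in\{-1,0,1\}$ is the change in the membership of $v$ at step $l$, then
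$$f(Y_l)-f(Y_{l-1})=\sum_{v\in P_l}\chi_v\bigl(a_v+\sigma(v,Y_{l-1})\bigr)+\sum_{\{u,v\}\subseteq P_l}\chi_u\chi_v\,\sigma(u,v).$$
The rule ensures that $\chi_v(a_v+\hat\sigma_v)\ge0$. The samples of block $l$ are independent of $Y_{l-1}$. Given this set, $\hat\sigma_v$ therefore has mean $\sigma(v,Y_{l-1})$ and standard deviation at most $w/k$. The expected loss at step $l$ is at most
$$\sum_{v\in P_l}\mathbb E\,|\hat\sigma_v-\sigma(v,Y_{l-1})|+\binom{|P_l|}2\le\frac{2|P_l|w}k.$$
These losses sum to at most $\xi w^2$. ∎

**Prices.** Set $\xi=\alpha/\kappa$, $\tau=\lceil(1+2\kappa)/\alpha\rceil$ and $T=\tau^2$. For $v\in U$, let $n_v\in\{1,2,4,\dots\}$ be the least power of two that is at least the number of windows containing $v$. Then
$$\sum_{v\in U}n_vd(v)\le d(U)+2\Lambda.$$
The price of $v$ has step size $\beta_v=d(v)/(\tau n_v)$. Powers of two are used only so that all prices have a common denominator of $O(\log n)$ bits.

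**Algorithm 3: Solving the cluster LP.**

1. Build the windows, and set $\pi_v^1=0$ for all $v\in U$.
2. For $t=1,\dots,T$:
   * In each window $j$, use Lemma 16 to choose $X_j^t\subseteq W_j$ for the objective $f_j(X)-\sum_{v\in X}\pi_v^t$.
   * Let $\lambda_v^t$ be the number of sets $X_j^t$ containing $v$. Let $\pi_v^{t+1}$ be the point of $[0,d(v)]$ nearest to $\pi_v^t+\beta_v(\lambda_v^t-1)$.
3. Collect all the sets $K_j\cup X_j^t$. Make each $v\in U$ occur exactly $T$ times, by deleting surplus occurrences or adding copies of $\{v\}$. Discard empty sets.

*Proof of Theorem 13.* Each atom with a window occurs once per round, so the output is a $T$-cover of $V'$. The time bound follows from Lemmas 14 and 16.

Condition on the windows. In round $t$, compare each $X_j^t$ with $X_j^*$. The sets $X_j^*$ are disjoint and prices are nonnegative, so their total price is at most $\sum_v\pi_v^t$. Lemma 16 therefore gives
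$$\mathbb E\Bigl[\sum_jf_j(X_j^t)-\sum_v\pi_v^t(\lambda_v^t-1)\Bigr]\ge F^*-\xi\Lambda. \tag{6}$$

Next fix $v$ and $x\in[0,d(v)]$. Since $|\lambda_v^t-1|\le n_v$, the update rule implies
$$(\pi_v^{t+1}-x)^2\le(\pi_v^t-x)^2+2\beta_v(\pi_v^t-x)(\lambda_v^t-1)+d(v)^2/T.$$
Summing over $t$ yields $\sum_t(x-\pi_v^t)(\lambda_v^t-1)\le d(v)^2/\beta_v=\tau n_vd(v)$.

Let $R_v=\max\{0,\sum_t(\lambda_v^t-1)\}$ be the number of occurrences of $v$ deleted in step 3. Choosing $x=d(v)$ if $R_v>0$, and $x=0$ otherwise, we get
$$d(v)R_v\le\sum_t\pi_v^t(\lambda_v^t-1)+\tau n_vd(v). \tag{7}$$

Deleting $v$ from a set lowers its gain by at most $d(v)$, and singletons have gain zero. Hence
$$\mathrm{obj}(z)\le B-\frac1T\sum_{t,j}f_j(X_j^t)+\frac1T\sum_vd(v)R_v.$$
By (6) and (7), the conditional expectation of the right side is at most
$$B-F^*+\xi\Lambda+\frac{d(U)+2\Lambda}{\tau}.$$
Averaging over the windows and applying Lemmas 14 and 15 bounds this by $\mathrm{opt}+4\alpha\,d(U)$. ∎

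### 5.2 Rounding the cluster LP

We use two rounding procedures. Each repeats its step until all vertices are clustered.

* **Cluster-based rounding.** Draw a set $S$ with probability proportional to $z_S$. Its unclustered vertices, if any, form a cluster.
* **Pivot-based rounding with rule $\varphi$.** Choose a uniform unclustered vertex $u$, and draw $S\ni u$ with probability $z_S$. Open a cluster containing $u$. Every other unclustered vertex $v$ joins it independently with probability $\varphi(\sigma(u,v),y_{uv},\mathbf 1[v\in S])$.

The following is our one imported result.

**Theorem 17** (García-Soriano and Schohn [15, Sections 3.2 and 7]). *There are an explicit rule $\varphi$ and a fixed random choice between the two procedures such that, for every graph and every feasible $z$, the expected cost is at most $\rho\cdot\mathrm{obj}(z)$, where $\rho=1.3865$. The joining probability is $0$ when $y_{uv}=0$, and it is $1$ when $uv\in E$ and $y_{uv}=1$.*

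This is the randomized form of their Theorem 1.3. Its proof is computer-assisted, as is that of the $1.485$ bound in [10]. For edges, the last sentence of the theorem is part of the definition of their rule. For non-edges, it is forced by the guarantee on two isolated vertices. The rounding implemented in [9] has the same form and the same two properties, so it can be substituted below with its own ratio.

**Lemma 18.** *Both procedures can be run on $G[V']$, with the cover from Theorem 13, in $O(s+\mathrm{obj}(z))$ time.*

*Proof.* Drawing a member of the cover a second time has no effect. Cluster-based rounding is therefore a single pass through the members in uniformly random order, which takes $O(T|V'|)$ time.

For pivot-based rounding, go through $V'$ in uniformly random order and skip clustered vertices. Keep the unclustered vertices of each member of the cover in a linked list. A pivot $u$ need only scan its $T$ lists, and this scan also computes the relevant values $y_{uv}$. After marking the $d_D(u)$ partners of $u$ in $D$, we can read off $\sigma(u,v)$ in constant time from the labels in $\mathcal C$.

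Each pair $uv$ is scanned at most $T$ times. If it is an edge with $y_{uv}=1$, then $v$ joins the cluster, which happens only once for each $v$. Every other scanned pair contributes at least $1/T$ to $\mathrm{obj}(z)$. The total time is $O(s+T|V'|+T^2\mathrm{obj}(z))$. ∎

*Proof of Theorem 2.* We generate proposals one after another and apply Lemma 8 to each. The cost never increases, so $s$ remains a valid bound throughout. First run Theorem 10 a total of $r$ times. This gives (a).

For (b), one *trial* applies Theorem 13 with $\alpha=\gamma/64000$, rounds the cover of $V'$ by Theorem 17, and keeps the other atoms as clusters. A pair with an endpoint outside $V'$ costs exactly its contribution to the LP. Since $d(U)\le4000s$ and $1\le\rho\le2$, the expected cost of the proposal is at most $\rho\cdot\mathrm{opt}+\gamma s/2$.

By Markov's inequality and $\mathrm{opt}\le s$, its cost is at most $\rho\cdot\mathrm{opt}+\gamma s$ with probability at least
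$$\frac{\gamma s/2}{\rho\cdot\mathrm{opt}+\gamma s}\ge\frac\gamma6.$$
By Theorem 13 and Lemma 18, a trial takes expected time at most $c_\gamma s$ for some constant $c_\gamma$. Abandon it after $12c_\gamma s/\gamma$ steps. It then takes $O(s)$ worst-case time and still succeeds with probability at least $\gamma/12$.

The probability that $\lceil12r/\gamma\rceil$ trials all fail is at most $2^{-r}$. This proves Theorem 2 and completes the proof of Theorem 1. ∎
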